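# Irrational Thresholds and Noise Margins for Binary Resetting of Pulse-Coupled Oscillators over Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pulse-coupled oscillators with a common period and no delays, governed by the set-valued binary resetting rule on connected undirected graphs. We ask how much error the comparison between a phase and its threshold can tolerate as the network grows. For a common threshold the answer is arithmetic, even at zero error. For $\Delta\ge3$, a threshold $\rho\in(0,1)$ globally synchronizes every connected graph of maximum degree at most $\Delta$, however ties are resolved, if and only if $\rho<1/\Delta$ and $\rho$ is *irrational*. The error that it tolerates is governed by its rational approximations, and its worst-case settling time is at least exponential in the number of agents. We then let the thresholds depend on the graph. On a tree of bounded degree with Strahler number $k\geq2$, the best possible noise margin is at least of order $1/k$ and at most of order $(\log k)/k$. A family of trees tolerates a size-independent error if and only if its degrees and Strahler numbers are bounded.

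## 1 Introduction

Consider $N$ pulse-coupled oscillators (PCOs), or agents, placed at the vertices of a graph. With the common period as the unit of time, agent $i$ obeys
$$\tau_i\in[0,1)\implies\dot\tau_i=1,\qquad \tau_i=1\implies\tau_i^+=0. \tag{1}$$
In the second case the agent *fires*, and each neighbor $j$ applies the binary phase update rule (BPR)
$$\tau_j^+\in\begin{cases}\{0\},&\tau_j<r_j,\\ \{0,1\},&\tau_j=r_j,\\ \{1\},&\tau_j>r_j,\end{cases}\tag{2}$$
where $r_j\in(0,1)$ is its threshold. Both outcomes are allowed at a tie because an arbitrarily small measurement error can produce either one.

Teel and Poveda [2,3] proved that (1)–(2) synchronizes globally on strongly connected digraphs when all $r_j<1/N$. Javed, Poveda and Chen [1] relaxed the bound to $1/(N-1)$ and showed that directed cycles prevent a further uniform relaxation. They obtained size-independent thresholds on rooted acyclic digraphs and, with random pulses, on all rooted digraphs (see also [4]). They also observed that each synchronizing network is robust to sufficiently small disturbances [1, Lemma 3]. That statement rests on compactness and does not say how the tolerance depends on the network.

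For other deterministic update rules, global synchronization is known on cycles [5], on chains and directed trees [6], and on trees of degree at most three, or on all trees if the agents have additional memory [7]. A different arithmetic effect, involving the factorization of $N$ under all-to-all coupling, appears in [8].

In this paper we ask whether the *robustness* of (2) is scalable when links are bidirectional. We allow an adversarial error of size at most $\varepsilon$ in every comparison of $\tau_j$ with $r_j$, so that (2) is the case $\varepsilon=0$. Our contributions are the following.

1. For $\Delta\ge3$ and $\varepsilon=0$, a common threshold $\rho\in(0,1)$ synchronizes all connected undirected graphs of degree at most $\Delta$ if and only if it is irrational and smaller than $1/\Delta$ (Theorem 2). This follows from a nonresonance result (Theorem 1): subject to a local degree condition, the thresholds may lie in any one gap between consecutive fractions with denominators below $N$. The known range $(0,1/(N-1))$ is the first such gap.

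2. A quadratic irrational $\rho<1/\Delta$ tolerates errors of order exactly $N^{-2}$ on this class of graphs (Corollary 1). For every irrational $\rho<1/3$, there are graphs of degree at most three on which some solutions need exponential time to synchronize (Proposition 2).

3. With the best graph-dependent thresholds, the tolerance of a bounded-degree tree is the reciprocal of its Strahler number, up to a logarithmic factor in that number (Theorem 3). This characterizes the families of trees with a size-independent tolerance (Corollary 2). For general connected undirected graphs we prove a lower bound in terms of tree-depth (Proposition 3).

Section 2 describes the model. Sections 3 and 4 treat common and graph-dependent thresholds, respectively, and Section 5 concludes. The Appendix proves Proposition 2.

**Notations.** We write $s\equiv t$ if $s-t\in\mathbb Z$, and $\mathbf 1_N$ for the vector of ones. Logarithms are in base two.

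## 2 Preliminaries

### 2.1 Notions from Graph Theory

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a simple, connected, undirected graph with $N\ge2$ vertices. For $K\subset\mathcal V$, the set $\mathcal N[K]$ consists of $K$ and its neighbors. We let $\kappa_i\le\deg(i)$ be the largest number of pairwise nonadjacent neighbors of $i$.

In a tree with a chosen root, the *Strahler number* $\sigma(i)$ [9] is $1$ if $i$ has no children. Otherwise it is the maximum of $\sigma$ over the children of $i$, increased by one if at least two children attain that maximum. The Strahler number of the tree is that of its root. Our results hold for every choice of root.

Two vertices are *incomparable* if neither is a descendant of the other. A vertex with $\sigma=j\geq2$ has two incomparable descendants with $\sigma=j-1$. Hence it has $2^h$ pairwise incomparable descendants with $\sigma=j-h$, for each $h<j$. A tree with Strahler number $k$ has at least $2^k-1$ vertices, with equality for the complete binary tree.

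### 2.2 Hybrid Model with Comparison Errors

Given $r\in(0,1)^N$ and $\varepsilon\ge0$, put $\alpha_j:=r_j-\varepsilon$ and $\beta_j:=r_j+\varepsilon$. We always require $(r,\varepsilon)$ to be *admissible*, meaning that $0<\alpha_j\le\beta_j<1$ for all $j$. We replace (2) by
$$\tau_j^+\in\begin{cases}\{0\},&\tau_j<\alpha_j,\\ \{0,1\},&\alpha_j\le\tau_j\le\beta_j,\\ \{1\},&\tau_j>\beta_j.\end{cases}\tag{3}$$

As in [1], this defines a hybrid dynamical system in the sense of [10]. The state flows in $[0,1]^N$. At a jump, one agent with $\tau_i=1$ moves to $0$, its neighbors apply (3), and all other states are unchanged. Simultaneous firings are processed one at a time, in any order. Two firings of agent $i$ are at least $\alpha_i$ apart, so maximal solutions are complete and uniformly non-Zeno.

The synchronization set is $\mathcal A_s:=([0,1]\cdot\mathbf 1_N)\cup\{0,1\}^N$.

**Definition 1.** The pair $(r,\mathcal G)$ is an *$\varepsilon$-sync-pair* if this system renders $\mathcal A_s$ uniformly globally asymptotically stable (UGAS). The *noise margin* $\varepsilon^*(\mathcal G)$ is the supremum of all $\varepsilon$ for which some admissible $r$ makes $(r,\mathcal G)$ an $\varepsilon$-sync-pair.

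A $0$-sync-pair is a *sync-pair* in the sense of [1, Def. 4].

### 2.3 Firing Schedules and Stability

Let $F(t)$ be the set of agents that fire at continuous time $t$. The connected components of the subgraph induced by $F(t)$ are the *clusters* at $t$. The agents of $\mathcal N[F(t)]$ are said to be *reset* at $t$.

Let $a_i(t)$ be the time elapsed since the last reset of $i$ strictly before $t$. If there has been no reset, it is the initial state of $i$ plus the elapsed time. A family $F$, nonempty at only finitely many times in each bounded interval, is a *schedule* if:

- **(S1)** $a_i(t)\le1$, and equality implies $i\in F(t)$.
- **(S2)** If $i$ fires at $t$, then $a_i(t)\ge\alpha_i$. If $i$ is reset at $t$ without firing, then $a_i(t)\le\beta_i$.
- **(S3)** Every cluster at $t$ contains an agent with $a_i(t)=1$.

**Lemma 1.** *From an initial state in $[0,1)^N$, the schedules are exactly the firing patterns of solutions, and $a_i(t)$ is the state of agent $i$ just before the jumps at $t$.*

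**Proof:** A pulse leaves the states $0$ and $1$ unchanged. Thus an agent fires at most once at time $t$, only its first pulse at $t$ matters, and every reset agent ends at $0$. This gives (S1) and (S2). Tracing a firing back through the pulses that caused it gives (S3).

Conversely, process each cluster in breadth-first order from an agent with state $1$. When an agent receives its first pulse, select $1$ if it belongs to $F(t)$, and $0$ otherwise. By (S2), rule (3) permits these selections. ∎

A *periodic schedule* is a schedule defined on all of $\mathbb R$ with an integer period. It is *synchronous* if $F(t)\in\{\varnothing,\mathcal V\}$ for all $t$.

**Lemma 2.** *The pair $(r,\mathcal G)$ is an $\varepsilon$-sync-pair if and only if every periodic schedule is synchronous. In that case, every solution lies in $\mathcal A_s$ for $t\ge N^N$. In any periodic schedule, the firing times occupy at most $N-1$ classes modulo $1$.*

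**Proof:** Identify $0$ and $1$. A jump moves agents only to the point occupied by the firing agent. Hence the set $\{t-\tau_i \bmod 1: i\in\mathcal V\}$ can only shrink, and it contains the classes of all later firing times. After a firing it has at most $N-1$ elements. With periodicity, this proves the last claim.

As in [1,2], let $V$ be the length of the shortest arc containing all agents. It is continuous, vanishes exactly on $\mathcal A_s$, and is nonincreasing by the preceding paragraph. Along a periodic solution it is constant. Under UGAS that constant is zero, so the schedule is synchronous.

For the converse, fix a solution. Its states after the jumps at integer times lie in a set with at most $N^N$ elements. Two of the states at times $0,\dots,N^N$ therefore coincide. Repeating the segment between them gives a periodic schedule, which is synchronous by assumption. So the solution enters $\mathcal A_s$ before time $N^N$, after a uniformly bounded number of jumps. Monotonicity of $V$ gives invariance and uniform stability of $\mathcal A_s$. ∎

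## 3 Resetting Algorithms with a Common Threshold

### 3.1 Resonances and Negative Results

We begin with two obstructions, stated for general thresholds since Section 4 needs them as well. The first adapts Lyu's example of a star whose leaves silence the center [7].

**Lemma 3.** *If $\mathcal G$ is a tree and $\beta_v\ge1/\deg(v)$ for some $v$, then $(r,\mathcal G)$ is not an $\varepsilon$-sync-pair.*

**Proof:** Let the $j$th component of $\mathcal G-v$ fire at the times $j/\deg(v)+\mathbb Z$, and let $v$ never fire. This is a periodic schedule that is not synchronous. ∎

The second obstruction persists at degree three for arbitrarily small thresholds.

**Proposition 1.** *Let $\mathcal G$ be a tree and let $x=p/q\in(0,1)$, where the positive integers $p,q$ need not be coprime. Suppose that there are*

- *a connected set $W$ with $\alpha_w\le x$ for all $w\in W$, and*
- *distinct agents $u_1,\dots,u_q\notin W$, each adjacent to $W$, of degree at least two, and satisfying $x\in[\alpha_{u_j},\beta_{u_j}]$.*

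*Then $(r,\mathcal G)$ is not an $\varepsilon$-sync-pair.*

**Proof:** Enlarge $W$ to its component in the subgraph induced by $\{i:\alpha_i\le x\}\setminus\{u_1,\dots,u_q\}$. Every agent $i$ of the boundary $B:=\mathcal N[W]\setminus W$ then satisfies $\beta_i\ge x$. Since $\mathcal G$ is a tree, $B$ is an independent set, and each component of $\mathcal G-\mathcal N[W]$ is attached to exactly one agent of $B$. At least one component is attached to each $u_j$. Prescribe the following firing times:

- $W$ fires at $x\mathbb Z$;
- $u_j$ fires at $jx+p\mathbb Z$, and the other agents of $B$ never fire;
- the components attached to $u_j$ fire at $jx+\mathbb Z$, and all other components fire at $\mathbb Z$.

Each component is reset only when it fires, so it fires with state $1$. The agents of $W$ are reset only when they fire, with state $x$. The states in $B$ never exceed $x$. Agent $u_j$ fires with state exactly $x$, because its components last fired a full unit earlier. Thus (S1) and (S2) hold.

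At time $nx$, the cluster containing $W$ also contains the agent $u_j$ with $j=n \pmod q$ and the components attached to it. Every other cluster is a single component. So (S3) holds. The schedule has period $p$, and it is not synchronous because $u_1\notin F(2x)$. ∎

The *comb* $\mathcal C_q$ is a path on $q$ vertices with a pendant path of length two attached at each vertex. It has $3q$ vertices and degree at most three. Take $W$ to be the original path. By Proposition 1, a common threshold $\rho$ fails on $\mathcal C_q$ whenever $|\rho-p/q|\le\varepsilon$ for some integer $p$.

### 3.2 Positive Result for Nonresonant Thresholds

**Theorem 1.** *Let $I:=[\min_i\alpha_i,\max_i\beta_i]$. Suppose that*

*(a) $\beta_i\kappa_i<1$ for every $i$, and*

*(b) $I$ contains no fraction $p/q$ with $1\le q\le N-1$.*

*Then $(r,\mathcal G)$ is an $\varepsilon$-sync-pair.*

Call an agent *mixed* in a schedule if it fires at some of its resets but not at all of them.

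**Lemma 4.** *Under condition (a), a periodic schedule without mixed agents is synchronous.*

**Proof:** Let $S$ be the set of agents that never fire. Each component of $\mathcal G-S$ fires as a whole whenever one of its agents is reset, and it then forms a cluster. By (S3), it fires with period exactly $1$.

An agent $i\in S$ is adjacent to at most $\kappa_i$ such components. So two of its consecutive resets are at least $1/\kappa_i>\beta_i$ apart, contrary to (S2). Hence $S=\varnothing$, and $\mathcal V$ is the only component. ∎

**Proof of Theorem 1:** Fix a periodic schedule, and let $\Theta\subset\mathbb R/\mathbb Z$ be the set of classes of its firing times. Write $\theta\to\theta'$ if $\theta'-\theta$ is congruent to an element of $I$.

This relation on $\Theta$ has no cycle. Indeed, along a simple cycle of length $q$, the increments in $I$ would sum to an integer $p$, so that $p/q\in I$. Lemma 2 gives $q\le|\Theta|\le N-1$, which contradicts (b).

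Call $\theta$ *isolated* if, for every $t\equiv\theta$, we have $F(t+1)=F(t)$ and no agent of $\mathcal N[F(t)]$ fires during $(t,t+1)$. If $u$ fires in an isolated class, then neither $u$ nor any neighbor of $u$ ever fires in another class.

We claim that every class is isolated. By acyclicity, it suffices to prove this for a class $\theta$ all of whose successors are isolated.

*Step 1: A cluster of class $\theta$ fires as a whole at its next reset.* Let $K$ be a cluster at a time $t\equiv\theta$. Let $t_K\in(t,t+1]$ be the first later time at which some $u\in\mathcal N[K]$ fires. Since $u$ was reset at $t$, we have $t_K-t\ge\min I$.

Suppose that $t_K-t\in I$. Then $u$ fires in a successor of $\theta$, which is isolated and different from $\theta$. But $u$ or one of its neighbors fires at $t$, a contradiction.

Thus $t_K-t>\max I$. No agent of $K$ is reset during $(t,t_K)$, so all of them have state $t_K-t$ at $t_K$, and at least one is reset then. By (S2) and connectedness, all of $K$ fires at $t_K$.

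*Step 2: Counting clusters.* Let $L$ be a cluster at $t+1$. By (S3), it contains an agent $v$ that was reset at $t$ and not during $(t,t+1)$. Choose a cluster $K$ at $t$ with $v\in\mathcal N[K]$. By Step 1, $v$ is reset at $t_K$. Hence $t_K=t+1$ and $K\subset L$.

Different clusters $L$ are disjoint, so the map $L\mapsto K$ is injective. The number of clusters at time $t+n$ is therefore nonincreasing in $n\in\mathbb Z$. By periodicity it is constant, and the map is a bijection.

Consequently, every cluster $K$ at $t$ satisfies $t_K=t+1$ and $K\subset F(t+1)$. Periodicity turns the inclusions $F(t)\subset F(t+1)$ into equalities. This proves the claim.

Since all classes are isolated, no agent is mixed. Lemmas 4 and 2 complete the proof. ∎

**Theorem 2.** *Let $\Delta\ge3$ and $\rho\in(0,1)$. The pair $(\rho\mathbf 1_N,\mathcal G)$ is a sync-pair for every connected undirected graph of maximum degree at most $\Delta$ if and only if $\rho<1/\Delta$ and $\rho$ is irrational.*

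**Proof:** Sufficiency is Theorem 1 with $I=\{\rho\}$. If $\rho\ge1/\Delta$, apply Lemma 3 to the star with $\Delta$ leaves. If $\rho=p/q$, use the comb $\mathcal C_q$. ∎

**Remark 1.** Condition (a) does not require bounded degree. Suppose that the agents lie in the plane and are adjacent exactly when their distance is at most $1$. Among any six neighbors of an agent, two subtend an angle of at most $60^\circ$ and are adjacent. Thus $\kappa_i\le5$, and any irrational $\rho<1/5$ synchronizes every connected network of this kind, whatever its size and density.

The same arguments quantify the tolerance of an irrational threshold. Put
$$d_n(\rho):=\min\{|\rho-p/q|: p\in\mathbb Z,\ 1\le q\le n\}.$$

**Corollary 1.** *Let $\Delta\ge3$ and $n\ge3$, and let $\rho\in(0,1/\Delta)$ be irrational.*

*(a) If $\varepsilon<\min\{d_{n-1}(\rho),\,1/\Delta-\rho\}$, then $(\rho\mathbf 1_N,\mathcal G)$ is an $\varepsilon$-sync-pair for every $\mathcal G$ with $N\le n$ and degree at most $\Delta$.*

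*(b) If $\varepsilon\ge d_{\lfloor n/3\rfloor}(\rho)$ is admissible, then this fails for some tree in that class.*

**Proof:** Use Theorem 1 for (a) and a comb for (b). ∎

If $\rho$ has bounded partial quotients, as quadratic irrationals do, then $d_n(\rho)$ lies between two positive multiples of $n^{-2}$ [11]. The two bounds then have the same order.

Lemma 2 bounds the settling time only by $N^N$. The next result, proved in the Appendix, rules out any subexponential bound.

**Proposition 2.** *For every irrational $\rho\in(0,1/3)$, there is $c>0$ with the following property. For infinitely many $N$, some graph $\mathcal G$ of degree at most three makes $(\rho\mathbf 1_N,\mathcal G)$ a sync-pair that has a solution outside $\mathcal A_s$ at time $c\,2^{N/20}$.*

## 4 Resetting Algorithms with Graph-Dependent Thresholds

### 4.1 The Noise Margin of a Tree

For a fixed $\varepsilon>0$, every common threshold fails on a large comb. We now determine how much is gained by tuning the agents individually.

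**Theorem 3.** *Let $\mathcal G$ be a tree with maximum degree $\Delta$ and Strahler number $k$. Then*
$$\frac1{16(\Delta+3)k}\ \le\ \varepsilon^*(\mathcal G)\ \le\ \min\Big\{\frac1{2\Delta},\ \frac{3\log(2k)}{k}\Big\}. \tag{4}$$
*Every $\varepsilon$ below the lower bound is tolerated by the thresholds*
$$r_i=\frac{2\sigma(i)-1}{16(\Delta+3)k}. \tag{5}$$

The lower bound needs two lemmas. Use the thresholds (5), let $\varepsilon<1/(16(\Delta+3)k)$, and fix a periodic schedule. Call a set of agents *rigid* if each of them fires at every one of its resets.

Each agent has at most one child with the same Strahler number. The tree therefore splits into maximal downward paths on which $\sigma$ is constant, which we call *stems*. Fix a stem $P$, let $\beta$ be the common value of $\beta_i$ on $P$, and put
$$\gamma:=2(\Delta+3)\beta<1/4 .$$

Let $y$ be the parent of the top agent of $P$, if there is one. Call its firing times *external*. Since $\sigma(y)$ is larger than the value on $P$, we have $\alpha_y>\beta$. In particular, external times are more than $\beta$ apart.

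A *branch* at $z\in P$ is the full subtree rooted at a child of $z$ outside $P$. **Assume that all branches are rigid.** A branch at $z$ then fires as a whole, and it does so whenever $z$ fires. This gives:

- **(F1)** If a branch at $z$ contains an agent with state $1$ at time $t$, then neither the branch nor $z$ fires during $(t-1,t)$. By (S3), this applies whenever the branch fires at $t$ and $z$ does not.

A *wave* at $t$ is a maximal subpath of $P$ contained in $F(t)$. A *source* is a pair $(f,t)$ such that $f\in P$ fires at $t$ but not during $(t-1,t)$. From (S3) and (F1) we obtain:

- **(F2)** A wave contains a source if its time is not external, or if it does not contain the top agent of $P$.

**Lemma 5.** *Suppose that $z\in P$ is reset at $s$ and does not fire during $[s-\gamma,s]$. Then $[s-\gamma,s)$ contains three non-external times at which a neighbor of $z$ in $P$ fires.*

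**Proof:** By (S2), the $2(\Delta+3)$ resets of $z$ preceding $s$ have consecutive gaps at most $\beta$, and they lie in $[s-\gamma,s)$. No two consecutive ones are external, so at least $\Delta+3$ are not. By (F1), each of the at most $\Delta$ branches at $z$ accounts for at most one of them. ∎

**Lemma 6.** *There are no two sources $(e,s)$ and $(f,t)$ with $0<t-s\le\gamma$.*

**Proof:** Call two such sources a *close pair*. In a close pair, $e\ne f$, agent $f$ does not fire at $s$, and neither agent fires during $J:=[s-\gamma,s)$. There are two cases.

*Case (i): Some agent strictly between $e$ and $f$ fires during $J$.* Its wave lies strictly between $e$ and $f$. By (F2), there is a source $(e_1,s_1)$ with $e_1$ strictly between them and $s_1\in J$. Thus $(e_1,s_1),(e,s)$ is another close pair.

*Case (ii): No agent strictly between $e$ and $f$ fires during $J$.* Going from $e$ toward $f$, let $z$ be the first agent that does not fire at $s$. Lemma 5 applies to $z$. No agent from $e$ to $f$ inclusive fires during $J$. Therefore $z=f$, and the neighbor of $f$ in $P$ on the side away from $e$ fires at three non-external times $s_1<s_2<s_3$ in $J$.

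The three waves containing this neighbor avoid $f$, and by (F2) they contain sources $(g_1,s_1),(g_2,s_2),(g_3,s_3)$. Each of these sources lies outside the earlier waves. Hence $e,f,g_1,g_2,g_3$ are distinct and occur in this order along $P$.

We now define a *frame* to be four sources $(a,t_a),(e,s),(f,t),(b,t_b)$ whose agents are distinct and occur in this order along $P$, in either direction, with
$$0<t-s\le\gamma,\qquad 0<t_a-s\le2\gamma,\qquad 0<t_b-s\le3\gamma .$$
We denote it by $(a,e,f,b)$, and its *width* is the distance from $a$ to $b$.

Every frame yields a narrower one. To see this, apply the two cases to its middle close pair.

- In case (i), $(f,e_1,e,a)$ is a frame, since $s-s_1\le\gamma$, $t-s_1\le2\gamma$ and $t_a-s_1\le3\gamma$, and these differences are positive. It is narrower because $f$ lies strictly between $a$ and $b$.
- In case (ii), $(f,g_1,g_2,g_3)$ is a frame, since $s_1,s_2,s_3\in J$ and $0<t-s_1\le2\gamma$. Because $4\gamma<1$, agent $b$ does not fire during $J$. So $g_3$ lies strictly between $f$ and $b$, and the frame is narrower.

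Hence no frame exists.

Finally, every close pair yields a frame. If case (ii) holds for it, then $(f,g_1,g_2,g_3)$ is a frame. Otherwise, pass to the close pair $(e_1,s_1),(e,s)$. If case (ii) holds for that pair, we again get a frame. If case (i) holds, it gives a source $(e_2,s_2)$ with $e_2$ strictly between $e$ and $e_1$ and $0<s_1-s_2\le\gamma$. Then $(e,e_2,e_1,f)$ is a frame. Hence no close pair exists. ∎

**Proof of Theorem 3:**

*Lower bound.* We first show that a stem $P$ with rigid branches is rigid. Call a time *bad* if some agent of $P$ is reset then without firing. Suppose that $s$ is bad, and let $z$ be such an agent.

Agent $z$ fires during $[s-\gamma,s)$, for otherwise Lemma 5 and (F2) would give a close pair. Let $s_1\in[s-\beta,s)$ be the previous reset of $z$. The last firing of $z$ before $s$ lies in $[s-\gamma,s_1]$. By (F1), no branch at $z$ fires without $z$ at either $s_1$ or $s$. So at each of these two times, $y$ or an agent of $P$ fires.

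Suppose that all of $P$ fires at $s_1$. Then $y$, if it exists, is reset at $s_1$, and $s$ is not external because $\alpha_y>\beta$. There is also no source at time $s$, and hence no wave by (F2). This contradicts the preceding paragraph. So not all of $P$ fires at $s_1$, and $s_1$ is bad.

Iterating gives bad times $s>s_1>s_2>s_3$ with consecutive gaps at most $\beta$. At least one of $s,s_1$ and at least one of $s_2,s_3$ is not external. Each of these two times has a wave, and thus a source. They are at most $3\beta\le\gamma$ apart, contrary to Lemma 6. Hence $P$ is rigid.

The root of every branch is the top of a stem with a smaller Strahler number. By induction on $\sigma$, the whole tree is rigid. The schedule is therefore synchronous, and Lemma 2 applies.

*Upper bound.* Admissibility gives $\beta_v>2\varepsilon$ for all $v$, so Lemma 3 yields $\varepsilon^*\le1/(2\Delta)$.

Now let $(r,\varepsilon)$ be any admissible pair with $\varepsilon\ge3\log(2k)/k$. Put $q:=\lceil1/\varepsilon\rceil$ and $h:=\lceil\log q\rceil$. Since $\varepsilon<1/2$,
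$$3\le q\le\frac3{2\varepsilon}\le\frac k{2\log(2k)},\qquad 2\le h\le\log(2k).$$
Thus $6\le qh\le k/2$, and in particular $k\ge qh+2$.

For an agent $a$ with $\sigma(a)\ge2$, let $M(a)$ be the largest threshold among the agents that lie in the subtree rooted at $a$ and have a child. Starting at the root, repeat the following step. At the current agent $a$, choose pairwise incomparable descendants $a_1,\dots,a_q$ with Strahler number $\sigma(a)-h$. If $M(a_j)<M(a)-\varepsilon$ for some $j$, move to that $a_j$. Otherwise, stop.

Each move lowers $M\in(0,1)$ by more than $1/q$, so there are at most $q-1$ moves. Throughout, $\sigma(a)\ge k-(q-1)h\ge h+2$, so the step is always well defined.

When the procedure stops, the subtree rooted at each $a_j$ contains an agent $u_j$ that has a child and satisfies $r_{u_j}\in[M(a)-\varepsilon,M(a)]$. This interval lies in $(0,1)$ and has length at least $1/q$, so it contains a fraction $x=p/q$. Then $|r_{u_j}-x|\le\varepsilon$ for all $j$.

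Let $W$ be the union of the paths from $a$ to the parents of the $u_j$. It contains no $u_j$, since these agents are pairwise incomparable. Every $w\in W$ satisfies $\alpha_w\le M(a)-\varepsilon\le x$. By Proposition 1, $(r,\mathcal G)$ is not an $\varepsilon$-sync-pair. ∎

**Corollary 2.** *A family of trees satisfies $\inf\varepsilon^*(\mathcal G)>0$ if and only if its maximum degrees and its Strahler numbers are bounded.*

**Proof:** Both implications follow from (4). ∎

**Remark 2.** A comb rooted at an end of its original path has $k\le2$. So the family that defeats every common threshold tolerates a constant error with just two threshold values. On complete binary trees, the margin lies between constant multiples of $1/\log N$ and $\log\log N/\log N$. By comparison, confining all intervals $[\alpha_i,\beta_i]$ to the known range $(0,1/(N-1))$ forces $\varepsilon<1/(2(N-1))$.

### 4.2 A Lower Bound for General Graphs

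A *ranking* of $\mathcal G$ is a map $c:\mathcal V\to\{1,\dots,k\}$ such that every path joining two distinct agents of equal rank contains an agent of higher rank. The least possible $k$ is the *tree-depth* $\operatorname{td}(\mathcal G)$. It is $O(\log N)$ for graphs of bounded treewidth and $O(\sqrt N)$ for planar graphs [12,13].

**Proposition 3.** *With $\kappa:=\max_i\kappa_i$, we have $\varepsilon^*(\mathcal G)\ge1/(2\kappa\operatorname{td}(\mathcal G))$.*

**Proof:** Take a ranking with $k=\operatorname{td}(\mathcal G)$. Put $r_i:=(2c(i)-1)/(2\kappa k)$ and let $\varepsilon<1/(2\kappa k)$. Then $\beta_i\kappa_i<1$, and $\alpha_j\le\beta_i$ implies $c(j)\le c(i)$. By Lemmas 2 and 4, it suffices to exclude mixed agents from periodic schedules.

Suppose that $v$ is a mixed agent of least rank. It has consecutive resets $s<t$ such that it fires at $s$ but not at $t$. By (S2), $t-s\le\beta_v<1$. Let $K$ be its cluster at $s$.

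Some neighbor $u$ of $v$ fires at $t$. By (S3), a path in $F(t)$ joins $u$ to an agent with state $1$, which must lie outside $\mathcal N[K]$. Let $z$ be the last agent of this path before it first leaves $\mathcal N[K]$. Then $z\in\mathcal N[K]\setminus K$, so $z$ is reset at $s$ without firing. Hence $z$ is mixed and $z\ne v$.

Every agent $j$ on the path from $u$ to $z$ is reset at $s$ and fires at $t$. Thus $\alpha_j\le t-s\le\beta_v$, and so $c(j)\le c(v)$. The ranking property now gives $c(z)<c(v)$, a contradiction. ∎

## 5 Conclusions

On connected undirected graphs of degree at most $\Delta\ge3$, the common thresholds that work at every size under arbitrary tie-breaking are exactly the irrational numbers below $1/\Delta$. A fixed positive comparison error defeats every common threshold on this class. On trees, individual tuning restores a size-independent margin exactly when the degrees and Strahler numbers are bounded.

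We have not closed the logarithmic gap in (4), and we have no matching upper bound for graphs with cycles. The margins obtained here concern comparison errors only. Their counterparts for clock drift and transmission delay remain to be determined.

## Appendix: Proof of Proposition 2

For irrational $\rho$, the schedule of Proposition 1 cannot close up, so it must occasionally pause for longer than $\rho$. We couple two comb-like structures, each of which protects the other during its pauses. A pause overwrites one stored phase, and the stored phases are spent and restored like the bits of a binary counter. Throughout, $\varepsilon=0$.

**The graph.** Choose $J$ such that $\{0,\rho,\dots,(J-1)\rho\}$ meets every open arc of length $\rho/4$ in $\mathbb R/\mathbb Z$. Let $L\ge2$. For $b=1,\dots,L$, put $m_b:=J+2+b$ and choose
$$j_b\in\{0,\dots,J-1\},\quad g_b\in(\rho,5\rho/4)\qquad\text{with}\qquad m_b\rho+g_b\equiv j_b\rho .$$

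Let $\mathcal I$ consist of the *levels* $0,\dots,m_L$ and of $L$ further symbols $\hat1,\dots,\hat L$. For each $i\in\mathcal I$, form a path
$$p_i - u_i - x_i' - x_i - u_i' - p_i' .$$
Its ends are *leaves*, and its four inner agents are *gates*. Add a path $W$ on $2|\mathcal I|$ agents, joined by a matching to the unprimed gates. Add a path $W'$ joined in the same way to the primed gates.

The graph is connected, has degree at most three, and has $N=10(J+3+2L)$ vertices. By Theorem 2, $(\rho\mathbf 1_N,\mathcal G)$ is a sync-pair.

**The ticks.** For $n=1,\dots,2^L-1$, let $b_n-1$ be the exponent of $2$ in $n$. Between any two equal terms of the sequence $(b_n)$ there is a larger term.

Run $n$ consists of *ticks*, spaced $\rho$ apart, which carry the consecutive levels $j_{b_{n-1}},\dots,m_{b_n}$. The first run starts with level $0$ at time $0$. Runs $n$ and $n+1$ are separated by a *pause* of length $g_{b_n}$. Thus a tick of level $\ell$ occurs at a time congruent to $\ell\rho$. Each run has at least five ticks.

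Denote the ticks by $t_0<t_1<\cdots$. Define the *primed ticks* $t_k':=t_{k-2}+5\rho/2$, where $t'_k$ has the level of $t_{k-2}$. Any three consecutive steps include at most one pause. Hence $t_k<t_k'<t_{k+1}$, and both gaps are smaller than $\rho$.

**The firings.**

1. At every tick, $W$ fires. At a tick of level $\ell$ that does not end a run, $u_\ell$ fires, and so does $u_{\hat b}$ if $\ell=m_b$. At the last tick of a run with $b_n=b$, the gate $u_{\hat b}$ fires.

2. Let $(t_k,t_{k+1})$ be the pause after a run with $b_n=b$, and put $E:=\{\hat b,j_b\}$. At $t_k'$, the gates $x_i'$ with $i\notin E$ fire. At $t_{k+1}$, the gates $u_i$ and $x_i$ with $i\in E$ fire.

3. Rules 1 and 2 also apply with primed and unprimed objects exchanged. The corresponding primed pause is $(t'_{k+2},t'_{k+3})$, and the gates $x_i$ with $i\notin E$ fire at the tick $t_{k+3}$ inside it.

4. The leaves follow (1)–(2), with ties resolved arbitrarily.

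Start at time $t_2'=5\rho/2$. The unprimed agents other than leaves have state $\rho/2$, and the primed ones have state $0$. Set $p_\ell$ and $p_{\hat b}$ to reach $1$ at times congruent to $\ell\rho$ and $m_b\rho$, respectively. Delay the primed leaves by $5\rho/2$.

We verify (S1)–(S3) up to the last tick, using two observations.

*Adjacent gates never fire at consecutive times of the merged sequence of ticks and primed ticks.* Adjacent gates have the same index, and one of them is an $x_i$ or an $x'_i$. Around a pause, such gates fire only at $t_k',t_{k+1},t_{k+3},t'_{k+3}$.

- At $t_k,\ t_{k+1},\ t'_{k+2},\ t'_{k+3}$, all firing gates have indices in $E$.
- At $t_k',\ t'_{k+1},\ t_{k+3},\ t_{k+4}$, all firing gates have indices outside $E$. Indeed, the levels at these times are $m_b-2$, $m_b-1$, $j_b+2$ and $j_b+3$, all strictly between $j_b$ and $m_b$.

For each of $t_k',t_{k+1},t_{k+3},t'_{k+3}$, both of its neighbors in the merged sequence belong to the other list. This proves the observation.

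*If $u_i$ fires at $t_n$, then $p_i$ does not fire during $(t_{n-1},t_n)$.* For a level $\ell$, both $u_\ell$ and $p_\ell$ fire only at times congruent to $\ell\rho$, and $t_n-t_{n-1}<1$.

Both $u_{\hat b}$ and $p_{\hat b}$ fire only at times congruent to $m_b\rho$ or $m_b\rho+g_b$. These times alternate with gaps $g_b$ and $1-g_b>\rho$. If $t_n\equiv m_b\rho$, the interval in question has length $\rho$. Otherwise it is a pause of length $g_b$. In either case it contains none of these times. The same reasoning applies to the primed agents.

**Verification.** We treat the unprimed agents, the primed ones being symmetric. By the two observations, a gate that fires at a tick has not been reset since the preceding tick. The same is true of the agents of $W$. All of them therefore fire with a state in $[\rho,5\rho/4)$.

Every gate is reset by $W$ at each tick, so its state can exceed $\rho$ only in a pause. There, the gates with $i\notin E$ are reset by $x_i'$ at $t_k'$, and their states stay below $\rho$. The gates with $i\in E$ are not reset until they fire at $t_{k+1}$. This proves (S1) and (S2).

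At a tick, all firing gates and all leaves that they trigger belong to the cluster of $W$. If the tick has level $\ell$ and does not end a run, this cluster contains $p_\ell$, which has state $1$.

At the last tick of a run with $b_n=b$, the cluster contains $p_{\hat b}$ with state $1$. Indeed, any earlier run with the same $b$ has been followed by a run with a larger one, which passed through level $m_b$. So the most recent firing of $u_{\hat b}$, if there was one, occurred at a time congruent to $m_b\rho$.

Every cluster that meets neither $W$ nor $W'$ is a single leaf with state $1$. This proves (S3).

By Lemma 1, the schedule is realized by a solution, which extends to a maximal one. Up to the last tick, $W$ and $W'$ occupy different points of the circle. The solution therefore stays outside $\mathcal A_s$ for a time of at least
$$4\rho(2^L-1)-\frac{5\rho}{2}\ \ge\ \rho\,2^L\ =\ \rho\,2^{-(J+3)/2}\,2^{N/20}.$$
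Since $J$ depends only on $\rho$, the proposition follows. ∎
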